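# The Number of Bits Needed to Sample a Perfect Markov Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many bits per parameter are needed for a randomly sampled discrete Markov network to be perfect with probability greater than 1/2. Suppose that the table entries are independent, uniform, positive $b$-bit fixed-point numbers. In the worst case over pairwise networks with $m$ variables and degree at most $\Delta$, where $16\le\Delta\le m-2$, the answer is
$$\Theta\left(\log m+\frac{(\log\Delta)^2}{\log\log\Delta}\right).$$
The second term is caused by smooth numbers. It disappears when the logarithms of the entries are sampled instead, and the answer is then $\Theta(\log m)$. The upper bounds do not depend on the numbers of states, and they extend to tables of any arity if $m$ is replaced by the total number of variables and tables. The union bound used in earlier work requires a number of bits linear in $m$.

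## 1 INTRODUCTION

Suppose that the tables of a graphical model are filled with random $b$-bit numbers. How large must $b$ be before the resulting distribution is likely to be perfect, that is, to have no independencies other than those displayed by the graph?

For real parameters, almost every choice is perfect. Meek (1995) proves this for discrete Bayesian networks, and Peña (2009) proves it for discrete chain graphs, which include Markov networks. Boeken, Forré and Mooij (2024) treat broader classes of Bayesian networks. Such results say nothing about a finite grid of parameter values.

Meek and Chickering (2003) take up the finite question for Bayesian networks. They apply the Schwartz–Zippel theorem to a product with one factor per independence statement. There are exponentially many statements, so their bound requires more than $m$ bits per parameter for $m$ variables. They ask for tighter bounds and for results on other model classes. Their argument adapts directly to Markov networks, and we know of no better bound in that setting.

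In this paper we settle the order of growth for Markov networks. For pairwise networks without a degree restriction, order $(\log m)^2/\log\log m$ bits are sufficient and, in the worst case, necessary. For bounded degree, or for parameters stored as logarithms, the order is $\log m$. The required precision therefore depends on the number format. Our theorems concern undirected models, and we do not improve the bound for general Bayesian networks.

The existence of perfect distributions shows that graph separation is a complete rule for reading off independence (Geiger & Pearl, 1993). Existence alone needs little precision, because positive distributions with a total positivity property, such as ferromagnetic Ising models, are perfect (Fallat et al., 2017). A benchmark for structure learning, however, is commonly generated with unrestricted random tables, whose effects can cancel. Our bounds say how much precision is needed before none of the exponentially many possible cancellations occurs.

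## 2 MARKOV NETWORKS AND PERFECT DISTRIBUTIONS

Let $\mathbf V$ be a set of $m$ variables. Each has finitely many states, at least two, labeled $1,2,\ldots$. A *Markov network* is a finite list of tables $\psi_a$. Table $a$ has a *scope* $S_a\subseteq\mathbf V$ and one positive entry for each configuration of $S_a$. The network represents the distribution
$$P(\mathbf x)\propto\prod_a\psi_a(\mathbf x_{S_a}).$$

The graph $\mathcal G$ of the network joins two variables when some scope contains both. A network is *pairwise* if it has exactly one table for each edge and no other tables. We write $n$ for the number of variables plus the number of tables, so $n\le m^2$ for a pairwise network. We write $E$ for the set of all table entries and $\theta$ for the vector of their values. The symbol $\log$ denotes the base-2 logarithm.

### 2.1 PERFECTNESS

For disjoint sets of variables, $\mathbf C$ *separates* $\mathbf A$ from $\mathbf B$ if every path between them in $\mathcal G$ meets $\mathbf C$. Separation implies $\mathbf A\perp\!\!\!\perp_P\mathbf B\mid\mathbf C$ (Lauritzen, 1996). The distribution is *perfect* if the converse also holds. Independence of sets implies independence of their members, which gives the following.

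**Proposition 1** *If $P$ is not perfect, there are variables $X,Y$ and a set $\mathbf C$ that does not separate them such that $X\perp\!\!\!\perp_P Y\mid\mathbf C$.*

## 3 SAMPLING DISTRIBUTIONS

We use the boundedness condition of Meek and Chickering. For each entry $e\in E$, an integer $t_e\in\{1,\ldots,2^b\}$ is drawn. The draws are independent, and no value has probability greater than $u/2^b$. We consider two ways of turning $t_e$ into a table entry.

* In a *$b$-bit $u$-bounded fixed-point scheme*, $\theta_e=o_e+s_et_e$ for rational constants $o_e\ge0$ and $s_e>0$.
* In a *$b$-bit $u$-bounded logarithmic scheme*, $\theta_e=\exp(o_e+s_et_e)$ for rational constants $o_e$ and $s_e>0$. The distribution is the one defined by the exact exponentials.

All entries are positive in both schemes. A scheme is *uniform* if $u=1$, $o_e=0$ and $s_e=2^{-b}$. Because the offsets $o_e$ are arbitrary, the schemes also cover appending $b$ random low-order bits to the parameters of a given network.

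## 4 SAMPLING PERFECT DISTRIBUTIONS

We state two upper bounds and then the matching lower bounds. The proofs are in Section 6.

**Theorem 1** *There is an absolute constant $C$ with the following property. Consider a Markov network with $n$ variables and tables in total and with maximum degree $\Delta$, sampled from a $b$-bit $u$-bounded fixed-point scheme. Let $D=\max(\Delta,u,16)$. If $b\ge C(\log D)^2/\log\log D$, then the probability that the distribution is not perfect is at most*
$$11\,n^4\sqrt{u/2^b}.\tag{1}$$

**Theorem 2** *For a $b$-bit $u$-bounded logarithmic scheme, the bound (1) holds for every $b$.*

The condition on $b$ in Theorem 1 cannot be removed.

**Theorem 3** *Consider pairwise networks with binary variables.*

*(a) Let the graph be a path on $m$ vertices, sampled from either uniform scheme with $b\le\frac14\log m$. The probability of a perfect distribution tends to zero as $m\to\infty$.*

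*(b) Let the graph be the complete bipartite graph $K_{2,\Delta}$, sampled from the uniform fixed-point scheme. There is an absolute constant $c>0$ such that, if $b\le c(\log\Delta)^2/\log\log\Delta$, the probability of a perfect distribution tends to zero as $\Delta\to\infty$.*

For a uniform scheme, let $b^*(m,\Delta)$ be the least positive integer with the following property: for all $b\ge b^*(m,\Delta)$, every pairwise network with $m$ variables and degree at most $\Delta$ is perfect with probability greater than $1/2$.

**Corollary 1** *For $16\le\Delta\le m-2$,*
$$b^*(m,\Delta)=\begin{cases}\Theta\left(\log m+(\log\Delta)^2/\log\log\Delta\right)&\text{for the fixed-point scheme,}\\ \Theta(\log m)&\text{for the logarithmic scheme.}\end{cases}$$

## 5 DISCUSSION

The proofs separate two roles of a conditioning variable. If it touches the part of the network that connects $X$ to $Y$, independence must hold for each of its values, and the extra equations offset the freedom to choose it. A conditioning variable can also switch off one of many parallel routes without adding any equation. The odds ratios of the remaining routes multiply, so independence becomes a multiplicative relation among random numbers.

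Finding such relations is also the central step of random-square factoring methods (Dixon, 1981; Croot, Granville, Pemantle & Tetali, 2012). The second term of Corollary 1 inverts the expression $\exp\big(\Theta(\sqrt{\log N\log\log N})\big)$ familiar from that subject, with $N=2^b$.

We have not optimized the constants, so the improvement over the union bound is asymptotic. Our results concern exact independence and give no useful lower bound on the strength of a dependence. They do not cover tables with tied entries. The main obstacle to extending them to Bayesian networks is Lemma 3, which multiplies a table by an indicator function. That operation does not preserve the normalization of a conditional probability table.

## 6 APPENDIX: PROOFS

The argument for the upper bounds has three steps. We first replace a failure of perfectness by a smallest family of determinants, at least one of which vanishes in each context. We then show that such a family imposes at least as many equations as it has conditioning variables. Finally, an arithmetic estimate accounts for the choice of parallel routes.

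Throughout, $N=2^b$ and $\delta=u/N$. A network without edges is always perfect, so we assume $\Delta\ge1$.

### 6.1 POLYNOMIALS

We work with affine varieties over $\mathbb C$ and use Bézout's inequality in the following form (Heintz, 1983). If a polynomial of degree at most $d$ does not vanish identically on an irreducible variety $\mathcal Z$, then the components of its zero set in $\mathcal Z$ have dimension $\dim\mathcal Z-1$ and total degree at most $d\deg\mathcal Z$. The next lemma is standard; see Bukh and Tsimerman (2012) for part (b) on uniform grids.

**Lemma 1** *(a) If a variety in $\mathbb C^E$ is defined by polynomials of degree at most $d$, its components of codimension $\rho$ have total degree at most $d^\rho$.*

*(b) If $\mathcal Z\subseteq\mathbb C^E$ is irreducible of codimension $\rho$, then $\Pr(\theta\in\mathcal Z)\le\deg(\mathcal Z)\,\delta^\rho$.*

**Proof:** For (a), give an irreducible variety of codimension $\rho$ the weight $\deg(\mathcal Z)d^{-\rho}$. The whole space has weight 1, and imposing one more equation cannot increase the total weight of the components.

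For (b), use induction on $|E|$. If the first coordinate is constant on $\mathcal Z$, it takes the required value with probability at most $\delta$, and the other coordinates must lie in a variety of the same degree and of codimension $\rho-1$. Otherwise, fixing the first coordinate leaves components of codimension $\rho$ in the other coordinates, with total degree at most $\deg\mathcal Z$. □

In particular, a nonzero polynomial of degree at most $d$ vanishes at $\theta$ with probability at most $d\delta$.

A *test* is a triple $\tau=(X,Y,H)$, where $X\ne Y$, $H\subseteq\mathbf V\setminus\{X,Y\}$, and some path from $X$ to $Y$ has its interior in $H$. The path may be a single edge. The test *owns* the tables whose scopes meet $H$ or contain both $X$ and $Y$. It *reads* the variables outside $H\cup\{X,Y\}$ that occur in these tables. We call $X$ and $Y$ its *terminals*.

A *context* is an assignment $w\in\{1,2\}^{\mathbf V}$. For $i,j\in\{1,2\}$, let $M_\tau^w(i,j)$ be the product of the owned tables, summed over all configurations of $H$, with $X=i$, $Y=j$, and the read variables set according to $w$. Define
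$$f_\tau^w=\det M_\tau^w.$$
This is a polynomial in the owned entries, of degree at most twice the number of owned tables.

Including the other tables would only multiply rows and columns of $M_\tau^w$ by positive numbers. Hence, if $X$ and $Y$ are independent given all variables outside $H\cup\{X,Y\}$, then $f_\tau^w(\theta)=0$ for every $w$.

**Lemma 2** *The polynomial $f_\tau^w$ is not identically zero.*

**Proof:** Take a path from $X$ to $Y$ with interior in $H$, and assign each of its edges to an owned table containing that edge. Let each table be the indicator that the two ends of every edge assigned to it are in the same state. Then $M_\tau^w$ is diagonal with positive diagonal. □

The *size* of a test $(X,Y,H)$ is $1+2|H|$, and the size of a set of tests is the sum of their sizes. The last case in the next proof is a form of weak transitivity (Pearl, 1988).

**Lemma 3** *Let $\tau$ own table $a$. There is a set $\mathcal T'$ of at most two tests, of smaller size than $\tau$, whose members own disjoint subsets of the tables of $\tau$, with the following property. If $\theta$ is positive and $f_\tau^w$ vanishes at every point that agrees with $\theta$ outside table $a$, then $f_{\tau'}^w(\theta)=0$ for some $\tau'\in\mathcal T'$.*

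**Proof:** Write $\tau=(X,Y,H)$ and $Q=S_a\cap H$. Let $\mathcal G'$ be the subgraph induced by $(H\setminus Q)\cup\{X,Y\}$.

*Case 1: $Q$ is empty.* Then $S_a$ contains $X$ and $Y$. Doubling the entries of $\psi_a$ with $X=Y=1$ increases the determinant by $M_\tau^w(1,1)M_\tau^w(2,2)>0$. The hypothesis never holds, and we take $\mathcal T'=\emptyset$.

*Case 2: $Q$ is nonempty, and $X$ and $Y$ are connected in $\mathcal G'$.* Take the single test $\tau'=(X,Y,H\setminus Q)$. Multiply $\psi_a$ by the indicator that $Q$ agrees with $w$. The matrix of $\tau$ becomes $M_{\tau'}^w(\theta)$, up to positive row and column factors.

*Case 3: $X$ and $Y$ lie in different components $G_X$ and $G_Y$ of $\mathcal G'$.* Each of these components has a neighbor in $Q$. If some member of $Q$ is adjacent to both, let $U=U'$ be that member. Otherwise choose $U\in Q$ adjacent to $G_X$ and $U'\in Q$ adjacent to $G_Y$. In that event $U$ is not adjacent to $G_Y$, and $U'$ is not adjacent to $G_X$. Take
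$$\tau_1=(X,U,G_X\setminus\{X\}),\qquad \tau_2=(U',Y,G_Y\setminus\{Y\}).$$
All their tables meet $H$, and so are owned by $\tau$. The tables of $\tau_1$ meet $G_X$, those of $\tau_2$ meet $G_Y$, and no scope meets both.

Multiply $\psi_a$ by the indicator that $U$ and $U'$ have a common state in $\{1,2\}$ and that the rest of $Q$ agrees with $w$. The matrix of $\tau$ becomes
$$\Lambda\,M_{\tau_1}^w(\theta)\,\Lambda'\,M_{\tau_2}^w(\theta)\,\Lambda'',$$
where $\Lambda,\Lambda',\Lambda''$ are diagonal with positive diagonal. Here $\Lambda'$ comes from the tables that meet neither $G_X$ nor $G_Y$, summed over the remaining variables of $H\setminus Q$. The matrices $\Lambda$ and $\Lambda''$ come from the leftover tables, which depend only on the state of $X$ or only on the state of $Y$. If the product is singular, one of the two test matrices is singular. □

### 6.2 MINIMUM COVERS

A *family* is a set $\mathcal T$ of tests that own pairwise disjoint sets of tables. Its variety $\mathcal V(\mathcal T)\subseteq\mathbb C^E$ is defined by
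$$F^w:=\prod_{\tau\in\mathcal T}f_\tau^w=0\quad\text{for all contexts }w.$$
Each $F^w$ has degree at most $2n$. The family is a *cover* of $\theta$ if $\theta\in\mathcal V(\mathcal T)$. By Proposition 1, every positive $\theta$ that is not perfect has a cover consisting of one test. The empty family covers nothing.

The *pieces* of a test $(X,Y,H)$ are the connected components of the subgraph induced by $H$. The test is *reduced* if every piece is adjacent to both terminals. A reduced test has at most $\Delta$ pieces.

We use Rado's theorem (Rado, 1942): sets $J_1,\ldots,J_k$ in a matroid have distinct representatives forming an independent set if and only if the union of any $j$ of them has rank at least $j$. Part (c) below is modeled on the matching proof of Tarsi's lemma, which says that a minimally unsatisfiable formula has more clauses than variables (Aharoni & Linial, 1986).

**Lemma 4** *Let $\mathcal T$ be a cover of minimum size of a positive point $\theta$. Let $K$ be the set of variables read by at least one of its tests. Let $\mathcal Z$ be an irreducible component of $\mathcal V(\mathcal T)$ containing $\theta$, of codimension $\rho$. Then:*

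*(a) every test in $\mathcal T$ is reduced;*

*(b) for each $\tau\in\mathcal T$, some $f_\tau^w$ vanishes on all of $\mathcal Z$, and $\rho\ge|\mathcal T|$;*

*(c) $\rho\ge|K|$.*

**Proof:** (a) A piece that is not adjacent to both terminals contributes only positive row or column factors. Removing it from $H$ gives a smaller cover.

(b) Because $\mathcal Z$ is irreducible, for every $w$ some factor of $F^w$ vanishes on $\mathcal Z$. A test that never supplies such a factor could be removed from the cover. Thus $\mathcal Z$ satisfies $|\mathcal T|$ equations that are nontrivial, by Lemma 2, and involve disjoint sets of coordinates. It follows that $\rho\ge|\mathcal T|$.

(c) For $J\subseteq E$, let $\mathcal Z_J$ be the Zariski closure of the set of points that agree outside $J$ with a point of $\mathcal Z$. This variety is irreducible. Put
$$r(J)=\dim\mathcal Z_J-\dim\mathcal Z.$$
If $\operatorname{td}(J)$ denotes the transcendence degree of the coordinates in $J$ on $\mathcal Z$, then $r(J)=|J|+\operatorname{td}(E\setminus J)-\operatorname{td}(E)$. So $r$ is the rank function of the dual of the algebraic matroid of $\mathcal Z$, and $r(E)=\rho$.

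For $Z\in K$, let $J_Z$ consist of all entries of all tables that contain $Z$ and are owned by a test that reads $Z$. For $W\subseteq K$, let $J_W=\bigcup_{Z\in W}J_Z$.

Suppose that $\rho<|K|$. Choose an inclusion-minimal $W\subseteq K$ with $r(J_W)<|W|$, and fix $Z_0\in W$. By minimality and Rado's theorem, there are distinct entries $e_Z\in J_Z$, for $Z\in W\setminus\{Z_0\}$, that form an independent set $I$. We have $r(I)=|W|-1\ge r(J_W)$. The irreducible varieties $\mathcal Z_I\subseteq\mathcal Z_{J_W}$ therefore have the same dimension and are equal.

We claim that every $F^w$ vanishes on $\mathcal Z_{J_W}$. Form $w'$ from $w$ by giving each $Z\in W\setminus\{Z_0\}$ a state in $\{1,2\}$ different from its state in the entry $e_Z$. The only test that owns $e_Z$ reads $Z$, so $F^{w'}$ involves no coordinate of $I$. Since $F^{w'}$ vanishes on $\mathcal Z$, it vanishes on $\mathcal Z_I=\mathcal Z_{J_W}$.

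Now, for each $Z$ on which $w$ and $w'$ differ, exchange states 1 and 2 of $Z$ in the tables that make up $J_Z$. This only permutes coordinates within $J_W$, so it preserves $\mathcal Z_{J_W}$. It also turns $F^{w'}$ into $F^w$, which proves the claim.

Choose a table $a$ whose entries lie in $J_W$, and let $\tau$ own it. By the claim, $\mathcal T$ covers every point that agrees with $\theta$ outside $a$. For each $w$, therefore, either another test vanishes at $\theta$, or $f_\tau^w$ vanishes at all these points. Replacing $\tau$ by the tests of Lemma 3 gives a smaller cover of $\theta$, a contradiction. □

### 6.3 MULTIPLICATIVE RELATIONS

To bound the probability that a product of independent numbers takes a given value, we use Fourier inversion and Hölder's inequality, in the manner of Halász (1977).

Let $\nu$ be a nonnegative measure with finite support in the positive reals. Take a finitely generated group of positive reals, under multiplication, that contains the support. Let $\chi$ be a Haar-random character of this group, and define
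$$\|\nu\|=\Big(\mathbb E_\chi\Big|\sum_x\nu(x)\chi(x)\Big|^{2\Delta}\Big)^{1/(2\Delta)}.$$
Expanding the power shows that this does not depend on the choice of group. It satisfies the triangle inequality, it is at most the total mass of $\nu$, and it is unchanged when the support is multiplied by a constant. For a random variable $R$, we write $\|R\|$ for the norm of its law.

**Lemma 5** *(a) If $R_1,\ldots,R_h$ are independent, positive and finitely supported, with $1\le h\le\Delta$, then $\Pr(R_1\cdots R_h=x)\le\prod_i\|R_i\|$ for every $x>0$.*

*(b) If the support of $\nu$, after division by a constant, is multiplicatively independent, then $\|\nu\|\le\big(\Delta\sum_x\nu(x)^2\big)^{1/2}$.*

**Proof:** By Fourier inversion, the probability in (a) is at most $\mathbb E_\chi\prod_i|\mathbb E\,\chi(R_i)|$. Apply Hölder's inequality and $h\le2\Delta$.

In (b), two products of $\Delta$ support points are equal only if their factors agree up to order. Hence $\|\nu\|^{2\Delta}\le\Delta!\,\big(\sum_x\nu(x)^2\big)^\Delta$. □

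As a function of one suitable entry $\xi$, the odds ratio of a piece will have the form
$$R=\lambda\,\frac{1+A\xi}{1+B\xi},\qquad \lambda>0,\ A>0,\ B\ge0,\ A\ne B.\tag{2}$$
The coefficients are ratios of partition functions and can be very complicated, so we need estimates that are uniform in them.

**Lemma 6** *Let $\xi$ be an entry sampled from a fixed-point scheme, and let $\lambda,A,B$ in (2) be rational. If $b\ge C(\log D)^2/\log\log D$ for a sufficiently large absolute constant $C$, then $\|R\|\le\frac34\Delta^{-2}$.*

**Proof:** Write $\xi=o+st$. Up to a positive constant, $R$ equals $g_1(t)/g_2(t)$, where each $g_i$ has degree at most one, has coprime integer coefficients, and is positive on $\{1,\ldots,N\}$. Write this fraction in lowest terms as $P_t/Q_t$. Different values of $t$ give different fractions.

For any $d\ge1$, the solutions of $d\mid g_i(t)$ lie in at most one residue class modulo $d$. Consequently,
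$$\#\{t:d\mid P_t\}\le N/d+1,\qquad \#\{t:d\mid Q_t\}\le N/d+1.\tag{3}$$

Put $y=D^{13}$ and $L=D^8$. For large $C$ we have $N\ge y^{3/2}$. Call an integer *smooth* if it has no prime factor above $y$, and call $t$ *exceptional* if $P_tQ_t$ is smooth.

*Exceptional values.* At most $N^{2/3}$ values of $t$ have both $P_t,Q_t\le N^{1/3}$. For any other exceptional $t$, one of $P_t,Q_t$ has a smooth divisor $d$ with $N^{1/3}<d\le yN^{1/3}\le N$. We now use the trick of Rankin (1938), with $\sigma=\ln\ln y/(2\ln y)\le1/2$. By (3), the number of these $t$ is at most
$$4N\sum_{\substack{d>N^{1/3}\\ d\text{ smooth}}}\frac1d\ \le\ 4N^{1-\sigma/3}\prod_{p\le y}(1-p^{\sigma-1})^{-1}.$$
For primes $p\le y$ we have $p^\sigma\le\sqrt{\ln y}$. Since $\sum_{p\le y}1/p=O(\ln\ln y)$, the logarithm of the product is $O(\sqrt{\ln y}\,\ln\ln y)$. The product is therefore $D^{O(1)}$. On the other hand, $N^{\sigma/3}\ge D^{\Omega(C)}$. All implied constants are absolute, so for large $C$ there are at most $N/D^4$ exceptional values in total.

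*Other values.* From any set of at least $4LN/y$ non-exceptional values, we can select $L$ whose fractions are multiplicatively independent. Select a value $t$ and a prime $p>y$ dividing $P_tQ_t$. Exclude all $t'$ with $p\mid P_{t'}Q_{t'}$ from the rest of this selection, and repeat. By (3), each round excludes at most $4N/y$ values, so $L$ rounds are possible. Each selected fraction contains a prime that is absent from all later ones, which gives independence.

Doing this repeatedly partitions the non-exceptional values into at most $N/L$ independent blocks of size $L$ and fewer than $4LN/y$ leftover values. Each block contributes at most $\delta\sqrt{\Delta L}$ to the norm, by Lemma 5(b). Thus
$$\|R\|\le u\left(\sqrt{\Delta/L}+4L/y+D^{-4}\right)\le D^{-5/2}+4D^{-4}+D^{-3}\le\tfrac34\Delta^{-2}.\qquad\square$$

In a logarithmic scheme, every entry is an integer power of $q=\exp(1/d)$, where $d$ is a common denominator of all the $o_e$ and $s_e$. By Hermite's theorem, $q$ is transcendental.

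**Lemma 7** *Let $\xi$ be an entry sampled from a logarithmic scheme, and let $\lambda,A,B$ in (2) belong to $\mathbb Q(q)$. Then $\|R\|\le3\delta+2\sqrt{\Delta\delta}$.*

**Proof:** Regard the elements of $\mathbb Q(q)$ as formal Laurent series in $q$. A series that is not a monomial has the form $c_0q^k(1+c_1q^l+\cdots)$, with $c_0,c_1\ne0$ and $l>0$. Call $l$ its *level*. Series with distinct levels are multiplicatively independent, because in a nontrivial product of powers the term of least level survives.

Write $\xi=q^t$ with $t$ an integer. Let $v$ and $v'$ be the orders of $A$ and $B$ as series, with $v'=\infty$ if $B=0$. Remove the at most three integers $t$ that satisfy $t=-v$, $t=-v'$ or $2t=-v-v'$. These three thresholds divide the other integers into at most four intervals. On each interval, one row of the following table applies.

| Range | Series | Level |
|---|---|---|
| $t+v>0$ and $t+v'>0$ | $R/\lambda$ | $t+\operatorname{ord}(A-B)$ |
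| $t+v<0$ and $t+v'<0$ | $RB/(\lambda A)$ | $-t+\operatorname{ord}(A^{-1}-B^{-1})$ |
| $t+v<0<t+v'$ | $R/(\lambda A)$ | $\min(-t-v,\ t+v')$ |
| $t+v'<0<t+v$ | $RB/\lambda$ | $\min(t+v,\ -t-v')$ |

The entries follow on writing $1+Aq^t=Aq^t(1+A^{-1}q^{-t})$ when $t+v<0$, and likewise for $B$.

On each interval the level is an injective function of $t$. By Lemma 5(b), an interval of probability $\mu$ contributes at most $\sqrt{\Delta\delta\mu}$. The four intervals contribute at most $2\sqrt{\Delta\delta}$ in total, and the removed values contribute at most $3\delta$. □

**Lemma 8** *Assume the hypotheses of Theorem 1 or Theorem 2, and that $11n^4\sqrt\delta<1$. If $\tau$ is a reduced test with $h$ pieces, then for every context $w$,*
$$\Pr(f_\tau^w(\theta)=0)\le\Delta^{-2h}.$$

**Proof:** We may assume $h\ge1$. Let $H_1,\ldots,H_h$ be the pieces. The matrix $M_\tau^w$ is the entrywise product of matrices $M_0,\ldots,M_h$. For $i\ge1$, $M_i$ is formed from the tables that meet $H_i$, summed over $H_i$, and $M_0$ is formed from the other owned tables. These matrices use disjoint tables, so the odds ratios
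$$R_i=\frac{M_i(1,1)M_i(2,2)}{M_i(1,2)M_i(2,1)}$$
are independent. The determinant vanishes exactly when $R_1\cdots R_h=1/R_0$. By Lemma 5(a), it suffices to show that $\|R_i\|\le\Delta^{-2}$ for $i\ge1$.

Choose a table $a$ that contains $X$ and meets $H_i$, and let $Q=S_a\cap H_i$. Let $\xi$ be the entry of this table in which the read variables agree with $w$ and all other variables are in state 1. The second row of $M_i$ does not involve $\xi$, and
$$M_i(1,1)=\alpha\xi+\beta,\qquad M_i(1,2)=\gamma\xi+\eta,$$
where $\alpha,\beta,\gamma,\eta$ are polynomials in the other entries. At positive points we have $\alpha,\beta,\eta>0$ and $\gamma\ge0$. For $\beta$ and $\eta$, this uses the fact that $Q$ is nonempty and so has a configuration that avoids $\xi$.

The polynomial $\alpha\eta-\beta\gamma$ is not identically zero. If $Y\in S_a$, this holds because $\gamma=0$. Otherwise, take a path from $Q$ to $Y$ through $H_i$ that meets $S_a$ only at its first vertex. As in Lemma 2, use tables other than $a$ to force equal states along this path, and set the remaining tables to 1. Then $\gamma=0$ and $\alpha,\eta>0$.

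This polynomial has degree at most $2n$, so it vanishes with probability at most $2n\delta$. When it does not vanish, $R_i$ has the form (2) given the other entries, with $A=\alpha/\beta$ and $B=\gamma/\eta$. The conditional law then has norm at most $\frac34\Delta^{-2}$. This follows from Lemma 6, or from Lemma 7 together with $\Delta\le n$ and $\sqrt\delta<n^{-4}/11$. The same inequalities give $2n\delta\le\frac14\Delta^{-2}$. Averaging over the other entries and using the triangle inequality gives $\|R_i\|\le\Delta^{-2}$. □

### 6.4 MAIN RESULTS

**Proof of Theorems 1 and 2:** We may assume $11n^4\sqrt\delta<1$, since otherwise there is nothing to prove.

Call a pair $(\mathcal T,\mathcal Z)$ *admissible* if $\mathcal T$ is a nonempty family, $\mathcal Z$ is a component of $\mathcal V(\mathcal T)$, and conclusions (a)–(c) of Lemma 4 hold. The set of admissible pairs is not random. Every sample that is not perfect lies in the variety $\mathcal Z$ of an admissible pair.

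Fix such a pair. Let $\rho$ be the codimension of $\mathcal Z$, and let $h(\mathcal T)$ be the total number of pieces. For each test, fix a context whose determinant vanishes on $\mathcal Z$. These determinants involve disjoint entries, so Lemma 8 gives $\Pr(\theta\in\mathcal Z)\le\Delta^{-2h(\mathcal T)}$. Taking the geometric mean with the bound of Lemma 1(b), we obtain
$$\Pr(\theta\in\mathcal Z)\le\deg(\mathcal Z)\,\delta^{\rho/2}\Delta^{-h(\mathcal T)}.$$
By Lemma 1(a), the admissible components of codimension $\rho$ of one family contribute at most
$$(2n\sqrt\delta)^\rho\,\Delta^{-h(\mathcal T)}.\tag{4}$$

It remains to sum over the families for a given $\rho$. Each has at most $\rho$ tests and reads a set $K$ of at most $\rho$ variables. There are thus at most $(m+1)^{3\rho}\le n^{3\rho}$ choices for $K$ and the list of terminal pairs.

Fix these choices, and let $T$ be the set of all terminals. If a variable lies in a piece, all tables containing it are owned by that piece's test. Such a variable is therefore in neither $K$ nor $T$. All neighbors of a piece are in $K\cup T$. It follows that each piece is a connected component of $\mathcal G-(K\cup T)$.

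At most $\Delta$ such components are adjacent to a given terminal, so each test selects its pieces from at most $\Delta$ candidates. The sum of $\Delta^{-h(\mathcal T)}$ over all selections is at most $(1+1/\Delta)^{\Delta\rho}\le e^\rho$. With (4), the probability of a sample that is not perfect is at most
$$\sum_{\rho\ge1}\big(2e\,n^4\sqrt\delta\big)^\rho\le4e\,n^4\sqrt\delta\le11\,n^4\sqrt\delta.\qquad\square$$

**Proof of Theorem 3:** (a) If the two rows of an edge table are equal, the ends of that edge are independent given all other variables. This happens independently for each edge, with probability $N^{-2}\ge m^{-1/2}$. The probability of a perfect distribution is at most $(1-m^{-1/2})^{m-1}$, which tends to zero.

(b) Take $c=1/40000$ and let $\Delta$ be large. Rescale the entries to be uniform on $\{1,\ldots,N\}$. Name the variables $X,Y,Z_1,\ldots,Z_\Delta$, with each $Z_i$ adjacent to $X$ and $Y$.

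Summing out $Z_i$ gives a $2\times2$ matrix $M_i$ with entries $\mathbf a_j\cdot\mathbf a'_k$. Here $\mathbf a_1,\mathbf a_2,\mathbf a'_1,\mathbf a'_2$ are independent uniform vectors in $\{1,\ldots,N\}^2$, drawn separately for each $i$. Let $R_i$ be the odds ratio of $M_i$. Suppose that
$$\prod_{i\in I}R_i=1\quad\text{for some nonempty }I.\tag{5}$$
Then $X$ and $Y$ are independent given $\{Z_j:j\notin I\}$, which does not separate them. We show that (5) holds with probability tending to one.

*Step 1: one entry is often smooth.* In this proof, smooth means having no prime factor above $y=\Delta^{1/100}$. Let $p$ be the probability that $\mathbf a\cdot\mathbf a'$ is smooth. We claim that $p=\Omega(\Delta^{-1/25})$. If $2N^2\le y$, then $p=1$. Otherwise put $x=N^2/4>y/8$, and let $\Psi$ be the number of smooth integers up to $x$. In particular $\Psi\ge\lfloor y/8\rfloor$, which tends to infinity.

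Let $v=\lfloor\ln x/\ln y\rfloor$. There are at least $y/\ln y$ primes up to $y$, and counting products of $v$ of them gives
$$\Psi\ge\frac{(y/\ln y)^v}{v!}\ge\frac xy\,(\ln x)^{-v}.$$
The assumption on $b$ gives $v\le200c\log\Delta/\log\log\Delta$ and $\ln x\le(\log\Delta)^2$. Hence $(\ln x)^v\le\Delta^{400c}=\Delta^{1/100}$, and so $\Psi\ge x\Delta^{-1/50}$.

Every integer $s\le x$ above an absolute constant has $\Omega(s)$ representations as $\mathbf a\cdot\mathbf a'$. To see this, note that there are $\Omega(s)$ coprime pairs $\mathbf a=(g,g')$ with $\sqrt s/2<g,g'<\sqrt s$. For each pair, choose $k\in\{1,\ldots,g'\}$ with $gk\equiv s\pmod{g'}$. Then $k'=(s-gk)/g'$ satisfies $1\le k'<2\sqrt s\le N$, and we take $\mathbf a'=(k,k')$. Summing over the smooth $s\le x$ gives $p=\Omega(\Psi^2/N^4)=\Omega(\Delta^{-1/25})$.

*Step 2: many matrices are smooth.* By Jensen's inequality, $\mathbf a\cdot\mathbf a'_1$ and $\mathbf a\cdot\mathbf a'_2$ are both smooth with probability at least $p^2$. Conditioning on $\mathbf a'_1,\mathbf a'_2$ and applying the inequality again, all four entries of $M_i$ are smooth with probability at least $p^4$.

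Let $J$ be the set of indices for which this happens. Its size is binomial with mean $\Omega(\Delta^{21/25})$. With probability tending to one, therefore, $|J|\ge\sqrt\Delta$.

*Step 3: some product equals one.* For each $i$ independently, exchange $\mathbf a_1$ and $\mathbf a_2$ with probability $1/2$. This preserves both the sampling distribution and $J$. It replaces $R_i$ by $R_i^{\epsilon_i}$ for a uniform random sign $\epsilon_i$.

Condition on the values before the exchanges, and consider $\Pi(\epsilon)=\prod_{i\in J}R_i^{\epsilon_i}$. The entries of $M_i$ are at most $2N^2$, so each prime has an exponent of absolute value at most $\Delta(4b+2)$ in $\Pi(\epsilon)$. Only primes up to $y$ occur. The number of values of $\Pi$ is therefore at most
$$\big(2\Delta(4b+2)+1\big)^y=2^{o(\sqrt\Delta)}.$$

If distinct sign vectors $\epsilon,\epsilon'$ on $J$ give the same value, let $I$ be the set on which they differ. Then $\prod_{i\in I}R_i^{2\epsilon_i}=1$, and by positivity the network with signs $\epsilon$ satisfies (5). Thus the sign vectors for which (5) fails have distinct values of $\Pi$. When $|J|\ge\sqrt\Delta$, they form a fraction at most $2^{o(\sqrt\Delta)-\sqrt\Delta}$ of all sign vectors, which tends to zero. □

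**Proof of Corollary 1:** The upper bounds follow from Theorems 1 and 2 with $u=1$ and $n\le m^2$. Theorem 3(a) gives $b^*=\Omega(\log m)$ for both schemes. For the fixed-point scheme and large $\Delta$, apply Theorem 3(b) to $K_{2,\Delta}$ together with $m-\Delta-2$ isolated variables. This gives $b^*=\Omega((\log\Delta)^2/\log\log\Delta)$. For bounded $\Delta$, that term is absorbed by $\log m$. The larger of two lower bounds is at least half their sum. □
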